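# A Short Proof of the 1.52 Bound for Metric Facility Location

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof that the algorithm of Mahdian, Ye, and Zhang approximates the metric uncapacitated facility location problem within a factor of 1.52. The difficult part of their analysis is the bifactor guarantee $(1.11,1.78)$ for the greedy algorithm of Jain, Mahdian, and Saberi. We obtain it by adding three elementary estimates. The sum gives a closed-form tradeoff between the two factors and leaves one numerical inequality, which can be checked by hand. We also recover the quasi-linear running time for explicitly given distances, and the factor 2 for the metric problem with soft capacities.

**Keywords:** approximation algorithms, facility location, greedy algorithm, dual fitting

## 1 Introduction

Facility location is one of the standard testing grounds for approximation algorithms. An instance of the metric uncapacitated facility location problem (UFLP) consists of *facilities* and *cities* in a metric space, with a price for opening each facility. A solution opens some facilities and assigns every city to one of them. It pays the prices of the open facilities and the distance from each city to its facility, and we seek the cheapest solution.

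Shmoys, Tardos, and Aardal [12] gave the first constant factor for UFLP, and Guha and Khuller [5] showed that factors below 1.463 are impossible under a standard complexity assumption. The greedy algorithm of Jain, Mahdian, and Saberi [8, 7], called the JMS algorithm, has factor 1.61. Mahdian, Ye, and Zhang [11] reached 1.52 by adding cost scaling and greedy augmentation [5, 2]. Their central lemma says that the JMS algorithm pays at most 1.11 times the facility cost plus 1.78 times the connection cost of any solution.

Table 1 lists the main routes to a factor of 1.52 or less. The improvements of Byrka and Aardal [1] and of Li [9] rely on the same lemma. The threshold $1.463\ldots$ has recently been reached without it, through an analysis by OpenAI of the iterative rounding of Byrka et al.; see Hajiaghayi, Mahdian, and Mirrokni [6] for this history and for sharper and faster versions. That route proves a better factor, for a different algorithm, by a considerably longer argument.

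| factor | reference | what the proof rests on |
|---|---|---|
| 1.52 | Mahdian et al. [11] | asymptotic dual solution of a factor-revealing LP |
| 1.5 | Byrka and Aardal [1] | the lemma of [11] + LP rounding |
| 1.488 | Li [9] | the lemma of [11] + LP rounding with random scaling |
| $1.463\ldots$ | Hajiaghayi et al. [6] | iterative rounding + potential function + comparison theorem |
| 1.52 | this paper | three estimates + inequality (1) |

Table 1: Proofs of a factor of at most 1.52 for UFLP

The proof of the lemma in [11] is a calculation of several pages. It first reduces to a large number of cities. It then splits them into five ranges, using multipliers with four tuned constants, and tracks a sequence of auxiliary maxima through asymptotic estimates of harmonic sums. It ends with seven numerical inequalities. Luo [10, Appendix E] gives a version with the same parameters and explicit error terms. One can also bound such programs by solving a large LP on a computer, as Fernandes et al. [4] do.

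Here the calculation is replaced by Lemma 5, whose proof takes about a page. It uses one auxiliary maximum and has no error terms. There are no constants to tune, since the cut points are explicit functions of the two factors being proved. The same lemma gives the guarantees $(1,2)$ and $(1.61,1.61)$ of [7].

The ingredients come from earlier work. We sort the cities by connection time and call them early, middle, or late. The early and late estimates adapt the proof of the factor 1.61 in [8, 7]. The middle estimate is the averaging argument behind the $(1,2)$ guarantee of the same papers, and the multipliers of [11] are also constant on a middle range. Our contribution is to apply that argument to a single block reaching from the early cities all the way to the late ones. Then only two sums of distances and one auxiliary number survive, and their coefficients have a closed form. The algorithms, the effect of scaling and augmentation, and the reduction for soft capacities are known; we prove what we need about them.

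Section 2 fixes notation and recalls the JMS algorithm. Section 3 proves the bound of 1.52 and then discusses running time. Section 4 treats soft capacities, and Section 5 concludes.

## 2 Preliminaries

There are $n_f$ facilities and $n_c$ cities. Facility $h$ has opening cost $f_h\ge0$, and $c_{hj}$ is its distance from city $j$. Distances are symmetric and satisfy the triangle inequality. For a set $S$ of facilities, let $c(j,S)=\min_{h\in S}c_{hj}$, with $c(j,\emptyset)=\infty$. We write $x^+=\max(x,0)$. A *star* is a facility together with a nonempty set of cities.

**Definition 1** *An algorithm is a $(\gamma_f,\gamma_c)$-approximation if its output costs at most $\gamma_fF^*+\gamma_cC^*$ whenever the instance has a solution with facility cost $F^*$ and connection cost $C^*$.*

**The JMS algorithm** [8, 7]

1. Keep a clock $t$, initially 0, and a set $S$ of open facilities, initially empty. Put $r_j=\min(t,c(j,S))$. City $j$ *offers* $(r_j-c_{hj})^+$ to each facility $h$.
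2. Advance the clock continuously. Whenever the offers to some $h\notin S$ total $f_h$, add $h$ to $S$. Ties are handled one facility at a time, recomputing the offers.
3. City $j$ is *connected* once $c(j,S)\le t$. Let $\alpha_j$ be the first time this holds. When all cities are connected, stop and assign each to its nearest open facility.

Offers vary continuously with the clock and cannot rise at an opening, and an open facility is offered nothing. Hence *the offers to a facility never total more than its opening cost*.

The guarantees that we prove are the following pairs.

**Definition 2** *Let $\eta\ge0$ and $0\le\beta\le1$. The pair $(\gamma_f,\gamma_c)=(1+\eta,\ 2+\eta-\beta)$ is* admissible *if*

$$(1+\eta-\beta)\left(\beta+e^{\beta}(e^{\eta}-\beta)\right)\ \ge\ 1+\beta^2. \tag{1}$$

## 3 The uncapacitated problem

### 3.1 The algorithm and its guarantee

Algorithm A of [11] has a parameter $\delta\ge1$. Its first phase runs the JMS algorithm with opening costs $\delta f_h$. At the end $r_j=c(j,S)$ for every $j$, so the offers to a facility add up to the connection cost that opening it would save.

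The second phase leaves the clock fixed and lowers a multiplier $\lambda$ continuously from $\delta$ to 1. Whenever the offers to some $h\notin S$ total $\lambda f_h$, it opens $h$ and reassigns the cities to their nearest open facilities. The two phases together have at most $n_f+n_c$ opening and connection events, each computable in polynomial time.

**Theorem 1** *Let $(\gamma_f,\gamma_c)$ be admissible. Then the JMS algorithm is a $(\gamma_f,\gamma_c)$-approximation for UFLP, and for every $\delta\ge1$, algorithm A is a $\left(\gamma_f+\ln\delta,\ 1+\frac{\gamma_c-1}{\delta}\right)$-approximation.*

**Corollary 2** *The JMS algorithm is a $(1.11,1.78)$-approximation for UFLP, and algorithm A with $\delta=1.504$ is a 1.52-approximation.*

**Proof.** Take $\eta=0.11$ and $\beta=0.33$. Four terms of the exponential series give $e^{0.11}>1.116$, $e^{0.33}>1.39$, and $e^{0.41}>1.504$. Inequality (1) holds because

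$$0.78\,(0.33+1.39\cdot0.786)>1.109>1+0.33^2 .$$

Finally, $1.11+\ln1.504<1.52$ and $1+0.78/1.504<1.52$. ■

The next three subsections prove Theorem 1.

### 3.2 Deriving the inequalities for a star

The two lemmas here are the standard facts about the JMS algorithm [7], in the form we need.

**Lemma 3** *The solution found by the JMS algorithm costs $\sum_j\alpha_j$.*

**Proof.** The quantity $\sum_{h\in S}f_h+\sum_jr_j$ starts at 0 and ends at the cost of the solution. Opening $h$ leaves it unchanged, since each $r_j$ drops by exactly the offer of $j$ to $h$. Between openings, $r_j$ grows at rate 1 if $t<\alpha_j$ and is constant otherwise. ■

**Lemma 4** *Consider any star. Let $f$ be the opening cost of its facility, number its cities so that $\alpha_1\le\dots\le\alpha_k$, and let $d_j$ be the distance from city $j$ to the facility. There are numbers $w_{ij}\ge0$, for $1\le i,j\le k$, such that*

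$$\textstyle\sum_{j}w_{ij}\le f\qquad\text{for all } i, \tag{2}$$

$$w_{ij}\ge\alpha_i-d_j\qquad\text{for } i\le j, \tag{3}$$

$$w_{ij}\ge\alpha_l-d_l-2d_j\qquad\text{for } j\le i\le l. \tag{4}$$

**Proof.** Let $r_j(t)$ be the value of $r_j$ when the clock reaches $t$, before any opening at that time. Then $r_j(t)=t$ for $t\le\alpha_j$, and $r_j(t)$ is nonincreasing for $t\ge\alpha_j$.

Let $w_{ij}=(r_j(\alpha_i)-d_j)^+$, the offer of $j$ to the facility at time $\alpha_i$. Inequality (2) holds because offers never total more than the opening cost. Inequality (3) holds because $r_j(\alpha_i)=\alpha_i$ for $i\le j$.

The triangle inequality gives $c(l,S)\le c(j,S)+d_j+d_l$ for every $S$, and hence $r_l(t)\le r_j(t)+d_j+d_l$. So for $j\le i\le l$,

$$r_j(\alpha_i)\ \ge\ r_j(\alpha_l)\ \ge\ r_l(\alpha_l)-d_l-d_j\ =\ \alpha_l-d_l-d_j,$$

which gives (4). ■

### 3.3 Analyzing the inequalities

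If a city has $\alpha_l-d_l=s$, then no facility closer than $s$ to the center of the star opens before time $\alpha_l$. Until then, every connected city $j$ keeps offering at least $s-2d_j$. Thus a large $s$ makes the late cities expensive, but it makes the earlier cities cheap. Condition (1) says that the second effect pays for the first.

**Lemma 5** *If $(\gamma_f,\gamma_c)$ is admissible and nonnegative numbers $f,\alpha_j,d_j,w_{ij}$ satisfy (2)–(4), then*

$$\sum_{j=1}^k\alpha_j\le\gamma_ff+\gamma_c\sum_{j=1}^kd_j .$$

**Proof.** To avoid rounding, we spread the cities evenly over $(0,1]$. Put $\alpha(x)=\alpha_{\lceil kx\rceil}$, $d(x)=d_{\lceil kx\rceil}$, $w(x,y)=w_{\lceil kx\rceil,\lceil ky\rceil}$, and $g=f/k$. Then (2) says that $\int_0^1w(x,y)\,dy\le g$, and (3) and (4) hold with real arguments in place of indices. We must show that $\int_0^1\alpha\le\gamma_fg+\gamma_c\int_0^1d$.

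We have $e^\eta>\beta$, since (1) excludes $(\eta,\beta)=(0,1)$. Define

$$v=\frac1{\beta+e^\beta(e^\eta-\beta)},\qquad p=1-e^\eta v,\qquad a=1-v,\qquad b=1-\beta v .$$

Then $b-p=(e^\eta-\beta)v>0$ and $b=e^\beta(b-p)$. Therefore $0\le p\le a\le b\le1$, and

$$\int_0^p\frac{dx}{b-x}=\beta,\qquad\int_p^a\frac{dx}{1-x}=\eta,\qquad\frac{b-a}{1-a}=1-\beta. \tag{5}$$

Let

$$P=\int_0^bd,\qquad Q=\int_b^1d,\qquad s=\max_{b\le z\le1}\big(\alpha(z)-d(z)\big)^+ .$$

By (4) and $w\ge0$,

$$w(x,y)\ge s-2d(y)\qquad\text{for } y\le x\le b. \tag{6}$$

*Early cities.* Let $x<a$ and $\ell\in\{b,1\}$. For $y\le x$, inequality (6) gives $w(x,y)\ge\frac12w(x,y)\ge\frac s2-d(y)$. Using (3) for $x<y\le\ell$ and $w\ge0$ for $y>\ell$, we get $g\ge\frac{xs}2+(\ell-x)\alpha(x)-\int_0^\ell d$. Equivalently,

$$\alpha(x)\le\frac s2+\frac{g+\int_0^\ell d-\ell s/2}{\ell-x}.$$

Integrate this with $\ell=b$ on $(0,p)$ and with $\ell=1$ on $(p,a)$. By (5),

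$$\int_0^a\alpha\ \le\ \frac{as}2+\beta\Big(g+P-\frac{bs}2\Big)+\eta\Big(g+P+Q-\frac s2\Big). \tag{7}$$

*Middle cities.* For $y\le x$, inequality (4) gives $w(x,y)\ge\alpha(x)-d(x)-2d(y)$, and (3) gives $w(y,x)\ge\alpha(y)-d(x)$. Their sum is

$$w(x,y)+w(y,x)\ \ge\ \big(\alpha(x)-2d(y)\big)+\big(\alpha(y)-2d(x)\big).$$

So over the square $(a,b)^2$, the integral of $w(x,y)$ is at least that of $\alpha(x)-2d(y)$. Now integrate $g\ge\int_0^1w(x,y)\,dy$ over $a<x<b$. Use this bound on the square, (6) for $y\le a$, and (3) for $y\ge b$. The result is

$$(b-a)\,g\ \ge\ \int_a^b\big(as+(1-a)\alpha(x)-2P-Q\big)\,dx .$$

By (5), this says that

$$\int_a^b\alpha\ \le\ (1-\beta)(g+2P+Q-as). \tag{8}$$

*Late cities.* By the definition of $s$,

$$\int_b^1\alpha\ \le\ Q+\beta vs. \tag{9}$$

Add (7), (8), and (9), and substitute $a=1-v$ and $b=1-\beta v$:

$$\int_0^1\alpha\ \le\ (1+\eta)\,g+(2+\eta-\beta)(P+Q)+\frac s2\Big((1+\beta^2)v-(1+\eta-\beta)\Big).$$

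The last term is at most 0 by (1). ■

Split the cities into the stars of an arbitrary solution and sum Lemma 5 over these stars. By Lemmas 3 and 4, this proves the first claim of Theorem 1.

**Remark 1** The choice $\eta=\beta=0$ leaves only middle cities and gives the pair $(1,2)$. The choice $\eta=0.61$, $\beta=1$ leaves no middle cities and gives $(1.61,1.61)$, since $0.61\,(1+2.718\cdot0.84)>2$. For $(1.11,1.78)$, the middle cities occupy roughly the interval $(0.30,0.77)$.

### 3.4 The second phase

The next lemma completes the proof of Theorem 1. It is due to [11], building on [5, 2], and appears in this form in [1]. We phrase the argument with a potential.

**Lemma 6** *If the JMS algorithm is a $(\gamma_f,\gamma_c)$-approximation, then algorithm A is a $\left(\gamma_f+\ln\delta,\ 1+\frac{\gamma_c-1}\delta\right)$-approximation.*

**Proof.** Fix a solution with costs $F^*$ and $C^*$. During the second phase, let $F$ and $C$ be the current unscaled facility cost and connection cost, and put

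$$\Phi=F+\frac{C-C^*}{\lambda}.$$

The first phase ends with $\delta F+C\le\gamma_f\delta F^*+\gamma_cC^*$. So initially $\Phi\le\gamma_fF^*+\frac{\gamma_c-1}\delta C^*$.

Opening $h$ raises $F$ by $f_h$ and lowers $C$ by $\lambda f_h$, so it does not change $\Phi$. At all times, the offers to the facilities of the fixed solution total at least $C-C^*$ and at most $\lambda F^*$. Hence, as $\lambda$ falls, $\Phi$ grows at rate $(C-C^*)/\lambda^2\le F^*/\lambda$. Its total growth is at most $F^*\ln\delta$. At $\lambda=1$ the output costs $\Phi+C^*$. ■

### 3.5 Running time

As in Thorup [13] and in [11], the algorithm becomes faster if $t$ and $\lambda$ move in geometric steps.

**Corollary 7** *If the matrix $(c_{hj})$ is given, then for $0<\epsilon<1/2$, a $(1.52+\epsilon)$-approximation for UFLP can be computed in time $O(n_fn_c\,\epsilon^{-1}\log(n_c/\epsilon))$.*

**Proof.** A *scan* visits each unopened facility $h$ once and opens it if its current offers total at least $\lambda f_h$. This takes time $O(n_fn_c)$, and afterwards no $h$ is offered more than $\lambda f_h$. Let $\delta=1.504$ and $M=\max_j\min_h(\delta f_h+c_{hj})\le\delta\,\mathrm{OPT}$. If $M=0$, opening the free facilities is optimal, so assume $M>0$.

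In the first phase, scan with $\lambda=\delta$ at the times $t_m=(1+\epsilon)^m\epsilon M/n_c$, for $m=0,1,\dots$, up to the first $t_m>M$. The bound on the offers then gives $r_j\le M<t_m$, so every city is connected.

For the analysis, backdate the openings of scan $m$ to time $t_{m-1}$, where $t_{-1}=0$. Define $\alpha_j$ and $r_j(t)$ from the backdated run with a continuous clock. In that run the offers to $h$ never total more than $\delta f_h$. This is the only property of the opening rule used in Lemma 4, so Lemma 5 still bounds $\sum_j\alpha_j$.

In the actual run, scans do not increase $\delta F+\sum_jr_j$. For $m\ge1$, moving the clock to $t_m$ increases $r_j$ only if $c(j,S)>t_{m-1}$, in which case $\alpha_j\ge t_{m-1}$. So the increases of $r_j$ total at most $t_0+(1+\epsilon)\alpha_j$, and the phase ends with $\delta F+C\le(1+\epsilon)\sum_j\alpha_j+\epsilon M$.

In the second phase, scan at $O(1/\epsilon)$ values of $\lambda$ from $\delta$ down to 1, with consecutive ratios at most $1+\epsilon$. Scans do not increase $\Phi$. A step from $\lambda$ to $\lambda'$ increases it by at most $(\lambda/\lambda'-1)F^*\le(1+\epsilon)F^*\ln(\lambda/\lambda')$. The factor is therefore $1.52+O(\epsilon)$, and we rescale $\epsilon$. ■

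For distances given by a sparse graph, [11, Corollary 5] obtains quasi-linear time by combining Thorup's implementation [13] with the bound $(1.11,1.78)$ for the factor-revealing LP. We do not reprove that implementation. The following remark shows that Lemma 5 supplies the LP bound exactly as stated in [11, Lemma 4], so their deduction applies unchanged.

**Remark 2** The factor-revealing LP has nonnegative variables $f,d_j,\alpha_j$, and $r_{j,i}$ for $j<i$. It requires $\alpha_i\le\alpha_{i+1}$, $r_{j,i}\ge r_{j,i+1}$, and $\alpha_i\le r_{j,i}+d_i+d_j$. It also requires (2), where $w_{ij}=(r_{j,i}-d_j)^+$ for $j<i$ and $w_{ij}=(\alpha_i-d_j)^+$ for $j\ge i$.

These constraints imply (3), and they imply (4) except when $j=i<l$. (The LP omits the inequality $r_{j,i}\le\alpha_j$, which holds in actual runs, as noted in [3].) Suppose that (4) fails for some $j=i<l$. Then

$$w_{i+1,i}\ \ge\ \alpha_l-d_l-2d_i\ >\ \alpha_i-d_i .$$

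Replace row $i$ of $w$ by the original row $i+1$. The new row satisfies (2). It satisfies (3) by the display and $\alpha_i\le\alpha_{i+1}$. It satisfies (4) because row $i+1$ does so in the columns $j\le i$, and $\alpha_i-d_i<\alpha_l-d_l$. Hence the conclusion of Lemma 5 holds for every feasible solution of the LP.

## 4 The soft-capacitated problem

In the metric soft-capacitated problem, facility $h$ has a positive integer capacity $u_h$, and serving $k$ cities from it has facility cost $f_h\lceil k/u_h\rceil$. The second result of [11] follows from their reduction to linear costs and the pair $(1,2)$.

**Theorem 8** *The metric soft-capacitated facility location problem can be approximated within a factor of 2 in polynomial time.*

**Proof.** Put $\mu_h=f_h/u_h$. Run the JMS algorithm with opening costs $f_h-\mu_h$ and connection costs $c_{hj}+\mu_h$. For $k\ge1$,

$$f_h\lceil k/u_h\rceil\ \le\ f_h+(k-1)\mu_h\ \le\ 2f_h\lceil k/u_h\rceil .$$

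By the first inequality and Lemma 3, the true cost of the resulting assignment is at most $\sum_j\alpha_j$.

Take a star of an optimal solution, with facility $h$ and $k$ cities. Repeat the proof of Lemma 4 with the original distances $d_j=c_{hj}$. The inequality $r_l\le r_j+d_j+d_l$ still holds, because each surcharge depends only on the facility. Each $w_{ij}$ exceeds the actual offer by at most $\mu_h$. Thus (2)–(4) hold with $f=f_h+(k-1)\mu_h$. Lemma 5 with the pair $(1,2)$ gives $\sum_{j=1}^k\alpha_j\le2f_h\lceil k/u_h\rceil+2\sum_{j=1}^kd_j$. Summing over the stars finishes the proof. ■

## 5 Conclusion

The guarantees $(1,2)$, $(1.11,1.78)$, and $(1.61,1.61)$ for the JMS algorithm are three cases of inequality (1), and the second yields the factor 1.52. Condition (1) is sufficient but not exact. At $\gamma_f=1.11$ it gives $\gamma_c\approx1.779$. The longer calculation in [11] reaches 1.7764 before rounding to the stated 1.78, and the computation reported there shows that the LP cannot give less than 1.774. It would be interesting to know whether the exact tradeoff also has a short description.
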